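# A $2^k/k$ Barrier for Belief Propagation-guided Decimation with Deterministic Decisions, in Random Order or in Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** On random $k$-SAT, decimation guided by belief propagation (BP) is known to fail above clause density $C\,2^k/k$ when each value is sampled from its BP marginal. The proof rests on the entropy of the sampled values. It does not apply to the common rule that takes the more likely value.

We prove the same barrier for every decision rule, deterministic or not, that locates each marginal among a bounded number of intervals and has no other access to the formula. We treat two schedules. In the first, variables are fixed one at a time in uniformly random order. In the second, a constant fraction of the free variables, for instance the most biased ones, is fixed after each run of BP. The constant $C$ depends on the number of intervals and on the fraction. It does not depend on $k$, or on the number (at least two) of parallel BP iterations per run. For large $C$, the output violates almost as many clauses as a random assignment. The proof simulates the algorithm by a differentially private process that receives a short advice string.

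## I. Introduction

A $k$-SAT formula has $n$ variables with values in $\{\pm1\}$, and $m$ clauses. A clause $C$ consists of a set $\partial C$ of $k$ variables and of signs $J_{Cj}$, $j\in\partial C$. It is satisfied when some $j\in\partial C$ takes the value $J_{Cj}$. BP-guided decimation searches for a solution by repeating three operations:

1. Estimate the marginals of the free variables by BP.
2. Decide which variables to fix, and to which values.
3. Simplify the formula.

Montanari, Ricci-Tersenghi and Semerjian [1] studied the version that picks a uniformly random variable and samples its value from the estimate. Their tree model predicts success on random formulae up to density $m/n\approx e\,2^k/k$ for large $k$. They closed by observing that a better choice in operation 2 improves the performance in experiments.

How much can be gained in this way? Coja-Oghlan [2] proved that the sampling version fails above a constant times $2^k/k$. The reason is that the marginals stay close to $1/2$ for most of the run, so the algorithm is essentially tossing fair coins. This suggests a remedy: follow even the slightest bias, by always taking the more likely value. Decimation is often implemented in this way [3]. No coins then enter the choice of values, and the argument of [2] is unavailable.

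We show that the remedy does not lift the threshold beyond $O(2^k/k)$. Neither does any other use of the marginals at bounded resolution, even with unlimited memory and computation. This holds for random order, and for adaptively selected batches containing a constant fraction of the free variables. The barrier lies a factor of order $\log k$ below densities at which solutions can be found in polynomial time [4].

Section II reviews earlier work. Section III defines the procedures, states the result and explains the idea. Section IV introduces a private model of decimation and lists its properties, and Section V transfers them to the actual algorithm. Section VI discusses what remains open. The lemmas are proved in the Appendix.

## II. Random $k$-SAT and decimation: Background and related work

The random formula consists of $m=\lfloor\alpha n\rfloor$ independent, uniformly random clauses $C_1,\dots,C_m$. We write $\partial a$ and $J_{aj}$ for the variables and signs of $C_a$, and set
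$$\alpha=\rho\,2^k/k .$$
"With high probability" (w.h.p.) refers to $n\to\infty$ with $k$ and $\rho$ fixed.

For large $k$, solutions exist up to $\rho\approx k\log2$ [5]. They can be found efficiently up to $\rho\approx\log k$ [4], and a recent preprint samples them up to the same leading order [6]. Decimation with exact marginals was studied further in [7], [8]. A sharp analysis of BP-guided decimation is available for XORSAT [9].

Two kinds of lower bound are closest to ours.

The first treats values sampled from the marginals, with any number of iterations. It gives failure above a constant $\rho$ for BP [2], and above $\rho\approx\log k$ for survey propagation [10]. These proofs compare the law of the partial assignment, given the formula, with the uniform law. For a deterministic algorithm this law is a point mass.

The second uses the geometry of the solution set. Gamarnik and Sudan [11] applied it to sequential local algorithms on NAE-SAT. Bresler and Huang [12] proved failure on $k$-SAT above $\rho\approx4.911\log k$ for local algorithms, which include sequential decimation with boundedly many iterations. This is the best bound we know of that covers the more-likely-value rule. A bound for all local algorithms cannot reach constant $\rho$, because local algorithms come close to solutions up to $\rho\approx\log k$ [12].

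We take several ideas from [2]: tolerances that decay exponentially in the typical clause length, the control of BP through expansion and cut-norm estimates, and a final first-moment argument. We replace the entropy comparison by an argument from differential privacy [13]. That privacy and short descriptions together prevent overfitting is due to Dwork et al. [14]. The study of the data conditional on a private transcript appears in [15].

## III. A class of decimation procedures

### A. Belief propagation

A *state* is a partial assignment. Let $V$ be its set of free variables and $N=|V|$. A clause is *alive* if no fixed variable satisfies it. Its *length* is $\ell(C)=|\partial C\cap V|$.

BP keeps messages $u_{a\to i}\in[0,\infty]$ for $i\in\partial a\cap V$. One iteration replaces all of them in parallel:
$$h_{j\to a}=J_{aj}\sum_{b\ne a:\,j\in\partial b}J_{bj}\,u_{b\to j},$$
$$u'_{a\to i}=-\log\Big(1-\mathbb 1\{a\text{ alive}\}\prod_{j\in(\partial a\cap V)\setminus i}\frac{1-\tanh(h_{j\to a}/2)}{2}\Big).\tag{1}$$
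The *field* of $i$ is $h_i=\sum_{a:\,i\in\partial a}J_{ai}u_{a\to i}$, and the estimated probability of the value $+1$ is $1/(1+e^{-h_i})$. Our messages are twice those of [1]. As in [2], a sum containing both $+\infty$ and $-\infty$ is read as $0$, so the procedure can continue after a contradiction.

A *run* of BP consists of any finite number of iterations, at least two. It starts from zero messages or from the messages left by the previous run. Convergence is not assumed.

### B. Decimation

Fix an integer $L\ge2$ and $f\in(0,1/2]$. Given *cut points* $-\infty=y_0\le y_1\le\dots\le y_L=+\infty$, a *label* of a field $h$ is an index $q$ with $y_{q-1}\le h\le y_q$.

Decisions are made by a *controller*. This is an arbitrary function of private random bits and of everything it has received so far. It does not see the formula. A procedure repeats one of the two steps in Table I.

| | Sequential step | Batched step |
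|---|---|---|
| 1 | Run BP. | Run BP. |
| 2 | The controller chooses cut points. | Cut points are chosen in any way, possibly using the formula. |
| 3 | Draw $i\in V$ uniformly. The controller receives $i$ and a label of $h_i$. | The controller receives a label of $h_i$ for every $i\in V$, and nothing else. |
| 4 | The controller fixes the value of $i$. | The controller selects $\lceil fN\rceil$ free variables and fixes their values. |

*Table I. The two schedules.*

The remaining choices are the number of iterations, whether to restart from zero, and the label in case of a tie. They may depend arbitrarily on the formula and the past. Here are three examples.

* **More likely value.** Use sequential steps with $L=2$ and $y_1=0$.
* **The algorithm of [1].** Use sequential steps with $L=2$ and a fresh logistic random variable as $y_1$. Other laws for $y_1$ give sampling at other temperatures.
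* **Most biased variables, more likely values.** Use batched steps with $L=3$, and let $y_2=-y_1$ be the $\lceil fN\rceil$-th largest $|h_i|$. This is the batched rule of [3], applied to BP.

### C. Main result

**Theorem 1.** *For every $L\ge2$, $f\in(0,1/2]$ and $\gamma\in(0,1)$ there is a constant $\rho_0$ with the following property. Let $\rho_0\le\rho\le k$ and $\kappa=\gamma^2/10$. Run any sequential or batched procedure until at most $\kappa\rho n/k$ variables are free. Then w.h.p. every completion of the resulting partial assignment violates at least $(1-\gamma)\,m2^{-k}$ clauses.*

A uniformly random assignment violates $m2^{-k}$ clauses on average. The procedure therefore gains almost nothing over guessing, even if an exact solver takes over for the last variables. For $\rho>k$ the formula is w.h.p. unsatisfiable. For sequential procedures $f$ plays no role, and we put $f=1/2$.

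The proof also identifies what BP computes. Johnson's greedy algorithm [16] follows the sign of
$$g_i=\sum_{a\text{ alive}:\,i\in\partial a}J_{ai}\,2^{1-\ell_a}.$$

**Proposition 2.** *In the setting of Theorem 1, consider a sequential procedure. W.h.p. the field $h_i$ of the drawn variable has the same nonzero sign as $g_i$ in all but $e^{-c'\rho}n/k$ of the steps, where $c'=c'(\gamma)>0$.*

### D. Intuitive picture

Measure time by the *scale* $x=kN/n$, which decreases from $k$. For $1\ll x\ll k$, a typical field has size about $e^{-x/4}$. It is a sum of many terms, each exponentially smaller than the total.

Add to the fields a noise that is much smaller than the total but much larger than the individual terms. The noise rarely changes a label. It does hide the presence of any single clause. Given everything that the noisy process has seen, each clause is therefore still almost uniformly distributed. Hence the residual formula still looks random, and no completion of the assignment is good.

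The actual algorithm differs from the noisy one in a few labels. We regard the corrections as *advice* and take a union bound over all advice strings.

The difficulty is a feedback loop. Advice of length $\varepsilon N$ can create roughly $\varepsilon N$ strongly biased variables. These perturb the other fields by a relative amount $\sqrt\varepsilon$, which calls for far more advice. We break the loop differently in the two schedules. For batches, the advice lists the strongly biased variables and their magnetizations. For random order, we use the unpredictability of the order to show that such variables remain rare.

## IV. The private model and its analysis

### A. Regular states

Index the states by $t=0,\dots,T$, where $T$ is the stopping step of Theorem 1. The numbers $N_t$ and $x_t=kN_t/n$ are deterministic. We drop the index $t$ when possible.

Constants in $O(\cdot)$ depend only on $L,f,\gamma$. Every scale satisfies $x\ge\kappa\rho/3$. Thus $\rho n/k=O(N)$, and by increasing $\rho_0$ we may assume that $x$ exceeds any such constant. We use this without further comment.

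Set $c=10^{-6}f$, $K=10^8$, and
$$\delta=e^{-cx},\qquad \sigma=\Big(1-\frac{x}{2k}\Big)^{k/2},\qquad \lambda=\log_2\frac1\sigma,\qquad 
d=\begin{cases}\delta^{10}N&\text{(sequential)},\\ \delta^{1+f/2}N&\text{(batched)}.\end{cases}$$
We have $2^{-x/2}\le\sigma\le e^{-x/4}$ and $x/3\le\lambda\le x/2$. The ratio $\lambda/x$ is nondecreasing in $x$, and $d$ increases with $t$.

An alive clause is *long* if $\ell\ge\lambda+x/200$, and *short* otherwise. Put $v(C)=2^{-0.998\ell}$ for long clauses and $v(C)=0$ for all others. A long clause has $\ell\ge1.01\lambda$ and $\ell\ge x/3$. Consequently
$$v\le\sigma\delta^3e^{-\ell/200},\qquad \ell^2v\le\theta:=\sigma e^{-x/700}.\tag{2}$$

For $\mu\in[-1,1]^V$ define the truncated one-step fields
$$w_{C,i}(\mu)=\min\Big\{v(C),\prod_{j\in(\partial C\cap V)\setminus i}\frac{1-J_{Cj}\mu_j}{2}\Big\},\qquad G_i(\mu)=\sum_{a:\,i\in\partial a}J_{ai}\,w_{a,i}(\mu).$$
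Let $\mathcal G$ be the set of such $\mu$ with entries in $e^{-x}\mathbb Z$ and $\|\mu\|_1\le N/x$. Let $\mathcal S\subset\mathcal G$ consist of those with at most $Kd$ nonzero entries. Then $\log|\mathcal G|\le2xN$ and $\log|\mathcal S|=O(xd)$.

A state is *regular* for the formula if the following five conditions hold.

* **(R1)** There are at most $d/x$ short clauses.
* **(R2)** For every $D\subseteq V$ with $|D|\le Kd$, the sum of $|\partial a\cap D|$ over the alive clauses with $|\partial a\cap D|\ge x/3000$ is at most $|D|+d$.
* **(R3)** $\sum_a\ell_a^2\,v_a(v_a+e^{-x})\le\sigma\delta^4N$.
* **(R4)** Every $\mu\in\mathcal G$ has $\|G(\mu)\|_1\le\delta^{11}N$. If also $\mu'\in\mathcal G$ and $\|\mu-\mu'\|_1\le\delta^9N$, then $\|G(\mu)-G(\mu')\|_1\le\sigma\delta^4N$.
* **(R5)** For every $\mu\in\mathcal S$, no interval of length $2\sigma\delta^2$ contains $G_i(\mu)$ for more than $4\delta N$ variables $i$.

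**Lemma 1.** *Suppose that the states $0,\dots,t$ are regular. Then there is $\hat\mu\in\mathcal S$ such that the fields returned by BP in state $t$ satisfy*
$$|h_i-G_i(\hat\mu)|\le\sigma\delta^2/2$$
*for all but $\delta N$ free variables. In the sequential case one can take $\hat\mu=0$.*

### B. The private process

Fix the random bits of the controller. All bounds below are uniform in these bits.

The *private process* uses the same controller but does not run BP. A variable is *read* in a step if the controller receives its label. For each variable $i$ read in state $t$, the process computes
$$Y_{t,i}=G_i(\hat\mu_t)+\sigma\delta^3\xi_{t,i},$$
where the $\xi_{t,i}$ are independent with density $e^{-|\xi|}/2$. It then assigns provisional labels.

* In the sequential case $\hat\mu_t=0$. The provisional label is the smallest label of $Y_{t,i}$ for the controller's cut points.
* In the batched case the advice supplies $\hat\mu_t\in\mathcal S$ and nonnegative integers $n_1,\dots,n_L$ with sum $N$. The $n_1$ smallest values $Y_{t,i}$ get label 1, the next $n_2$ get label 2, and so on.

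In both cases the advice then overwrites some labels, and the controller acts on the result. Advice refers to free variables by their rank in $V$, so a fixed advice string makes sense for every formula.

In the next two lemmas, the advice string is fixed, as is the order of the variables in the sequential case. The *transcript* at step $t$ is the list of values $Y_{s,i}$ with $s<t$. It determines the states $0,\dots,t$.

The *skeleton* of a clause consists of its variables and its signs on the fixed variables. The other signs are its *free signs*. The symbol $\mathbb E$ without subscript denotes expectation over one uniformly random clause.

**Lemma 2.** *Condition on the transcript at step $t$ and on all clauses but one. The remaining clause has density in $[e^{-2\delta},e^{2\delta}]$ with respect to the uniform law.*

*If we also condition on its skeleton, and it is alive, then its free signs have density in $[e^{-2\zeta},e^{2\zeta}]$ with respect to the uniform law. Here $\zeta\in[0,\delta]$ depends only on the transcript and the skeleton, and*
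$$m\,\mathbb E\zeta^2\le\delta^{10}N.$$

Call a clause *marked by step $t$* if, in some state $s\le t$, it is alive and has length less than $\lambda_s+x_s/100$.

**Lemma 3.** *In the private process the following hold for every $t\le T$.*

*(a) State $t$ satisfies (R3), (R4) and (R5), except with probability $e^{-cx\delta N/4}$.*

*(b) Let $s\le t$ and $x_s\le12x_t$. State $s$ satisfies (R2) with the parameters $x_t,d_t$ in place of $x_s,d_s$, except with probability $e^{-d_t}$.*

*(c) In the batched case, state $t$ satisfies (R1), except with probability $e^{-d/(2x)}$. In the sequential case, at most $n/k$ clauses are marked by step $t$, except with probability $e^{-n/(2k)}$.*

*(d) Every completion of state $T$ violates at least $(1-\gamma)m2^{-k}$ clauses, except with probability $e^{-N_T/2}$.*

The last lemma concerns the actual algorithm. It will be used without a union bound over advice.

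**Lemma 4.** *In a sequential procedure, w.h.p. the following holds for all $t\le T$. The number of short clauses in state $t$ is at most $n^{2/3}$ plus $e^{-x/50000}$ times the number of clauses marked by step $t$.*

## V. Back to the algorithm

*Proof of Theorem 1.* Run the actual procedure, and draw the noise $\xi$ independently of it. Let $t_*$ be the first step whose state is not regular, with $t_*=T$ if there is none before $T$.

**Constructing the advice.** For $t<t_*$, take $\hat\mu_t$ from Lemma 1. In the batched case, let $n_q$ count the values $Y_{t,i}$ whose smallest label, for the actual cut points, is $q$. Overwrite each provisional label that differs from the actual one. With this advice, and the same formula, order and noise, the private process reproduces the states $0,\dots,t_*$.

A label is overwritten only if a cut point lies weakly between $h_i$ and $Y_{t,i}$. This requires one of three events:

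* $i$ is one of the $\delta N$ exceptions in Lemma 1;
* $|\xi_{t,i}|>1/(2\delta)$, which has probability less than $\delta/2$;
* $G_i(\hat\mu_t)$ is within $\sigma\delta^2$ of a cut point, which by (R5) holds for at most $4(L-1)\delta N$ variables.

In the batched case, w.h.p. each step before $t_*$ therefore has at most $4L\delta N$ overwrites.

In the sequential case, each step before $t_*$ has an overwrite with conditional probability at most $4L\delta$, since $i$ is drawn after the cut points are chosen. By Azuma's inequality, w.h.p. for every integer $y$ these steps include at most $5Le^{-c(y-1)}n/k$ overwrites at scales in $(y-1,y]$.

Call advice *admissible* if it obeys these bounds. Let $e^{A_t}$ count the admissible strings for the steps before $t$. Then $A_0=0$. The bound $\sum_{j\le r}\binom Mj\le(eM/r)^r$ gives
$$A_t\le\sum_{y\ge x}O(ye^{-cy})\,\frac nk=O(\delta N)\qquad\text{(sequential)},$$
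$$A_t\le\sum_{s<t}O(x_s\delta_sN_s)\le\delta^{1+2f/3}N\le d/x^2\qquad\text{(batched)}.$$
The second line uses $x_{s-1}\ge(1+f)x_s$.

**All states before $T$ are regular.** Work on the event that the constructed advice is admissible and, in the sequential case, that the conclusion of Lemma 4 holds. Suppose $t_*=t<T$. We bound each possible failure by Lemma 3 and a union bound over advice.

* Failure of (R3), (R4) or (R5) has probability at most $e^{A_t-cx\delta N/4}$.
* For (R2), take $s=t$ in the batched case. In the sequential case take the first $s$ with $x_s\le12x$. Then either $s=0$, or $x_s\ge11x$ and $A_s=O(\delta^{11}N)$. In all cases $A_s\le d/2$. The property in Lemma 3(b) passes from state $s$ to state $t$, because the sets of free variables and alive clauses only shrink. Failure of (R2) thus has probability at most $e^{-d/2}$.
* In the batched case, failure of (R1) has probability at most $e^{A_t-d/(2x)}$.
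* In the sequential case, at most $n/k$ clauses are marked, except with probability $e^{A_t-n/(2k)}$. Lemma 4 then bounds the number of short clauses by $e^{-x/50000}n/k+n^{2/3}\le\delta^{10}n/k=d/x$. This is (R1).

Each bound is exponentially small in $n$, uniformly in $t$. Hence $t_*=T$ w.h.p.

**The final state.** By Lemma 3(d) and one more union bound, the conclusion of the theorem fails with probability at most $o(1)+e^{A_T-N_T/2}=o(1)$. ∎

*Proof of Proposition 2.* If $i$ lies in no short clause, then $g_i=G_i(0)$. Before $t_*$, Lemma 1, (R1) and (R5) therefore show that $h_i$ and $g_i$ have the same nonzero sign for all but $6\delta N$ variables. We have $\sum_{t<T}6\delta_t=O(e^{-c\kappa\rho}n/k)$. Azuma's inequality gives the claim with $c'=c\kappa/2$. ∎

## VI. Conclusions and future directions

The order of magnitude $2^k/k$ predicted in [1] is not caused by the decision to sample from the marginals. In either schedule of Table I, no use of BP marginals at bounded resolution improves on it. In random order, the more-likely-value rule almost always makes the choice that Johnson's rule would make in the same state, until no good completion remains.

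Our constant $\rho_0$ is very large. The theorem says nothing about small $k$, or about whether $e$ is the right constant for the algorithm of [1]. Since $\rho_0$ depends on $f$, the theorem also does not cover fixing the single most biased variable after every run, a question raised in [2] for sampled values. That rule could select an exception to Lemma 1 at every step. Treating it by our method would require control of BP on the exceptional variables.

## Appendix

### Proof of Lemma 1

For a set $B$ of clauses, write $\|B\|=\sum_{a\in B}\ell_a$, and let $\partial B$ be the set of their free variables. Put $h^B_i=\sum_{a\notin B}J_{ai}u_{a\to i}$. Call $B$ a *certificate* for the messages $u$ if
$$u_{a\to i}\le2^{-0.998\ell_a}\quad\text{for all }a\notin B,\qquad\text{and}\qquad \|h^B\|_1\le\delta^{10}n/k .$$
Zero messages have the empty certificate. A certificate remains one when further variables are fixed, and $\|B\|$ does not increase.

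Consider one iteration in a regular state, starting with a certificate satisfying $\|B\|\le(K-1)d$.

**A new exceptional set.** Let $H=\{j:|h^B_j|>1/x\}$, so that $|H|\le\delta^{10}N\le d$. For a long clause $a$ and $j\in\partial a\cap V$, call the edge $(j,a)$ *loud* if $j\in H$ or if $j$ belongs to a clause of $B$ other than $a$. On every other such edge,
$$|h_{j\to a}|\le|h_j^B|+v_a\le2/x.$$
Let $B'$ consist of the short clauses and of the long clauses with more than $\ell_a/1000$ loud edges.

For a long clause $a\notin B'$, the product in (1) is at most
$$\Big(\frac{1+1/x}{2}\Big)^{0.999\ell_a-2}\le\frac{v_a}{2}.\tag{3}$$
So $u'_{a\to i}\le v_a$. Clauses that are not alive send zero. Thus $B'$ meets the first requirement of a certificate for $u'$.

**Its size.** Let $B_0$ be the set of clauses of $B$ that are not long. Put $D=H\cup\partial B$ and $D_0=H\cup\partial B_0$. Let $\mathcal A$ be the set of alive clauses with at least $x/3000$ variables in $D$. It contains all long clauses of $B$ and of $B'$.

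For $j\in D$, let $e_j$ count the clauses of $\mathcal A$ containing $j$. Then $e_j\ge1$ on $D\setminus D_0$, and (R2) gives
$$\sum_{j\in D_0}e_j+\sum_{j\in D\setminus D_0}(e_j-1)\le|D_0|+d.$$
If $(j,a)$ is loud, $a\in\mathcal A$ and $j\notin D_0$, then $e_j\ge2$, and so $e_j\le2(e_j-1)$. The clauses of $\mathcal A$ therefore have at most $2(|D_0|+d)\le2\|B_0\|+4d$ loud edges. By (R1), the short clauses have total length at most $d$. Hence
$$\|B'\|\le2000\|B_0\|+4001d.\tag{4}$$

**The new fields.** Let $\mu_j$ be $\tanh(h_j/2)$, rounded towards zero to a multiple of $e^{-x}$. Outside $\partial B$ we have $|\mu_j|\le|h_j^B|$. So $\|\mu\|_1\le Kd$ and $\mu\in\mathcal G$.

Let $a\notin B\cup B'$ be long. Since $u_{a\to j}\le v_a$,
$$|\tanh(h_{j\to a}/2)-J_{aj}\mu_j|\le v_a+e^{-x}.$$
This remains true when $j$ receives infinite messages from other clauses.

Replace the factors in (1) one at a time by $(1-J_{aj}\mu_j)/2$. On an edge that is not loud, both versions of the factor are at most $(1+1/x)/2$. Thus (3) bounds every intermediate product, even with one factor omitted. In particular, the truncation in $w_{a,i}(\mu)$ is inactive. Using $|-\log(1-P)-P|\le P^2$ for $0\le P\le1/2$, we obtain
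$$|u'_{a\to i}-w_{a,i}(\mu)|\le\ell_av_a(v_a+e^{-x}).$$

A clause of $B\cup B'$ contributes at most $\theta$ per edge to the difference between $h'^{B'}$ and $G(\mu)$. By (R3) and (4),
$$\|h'^{B'}-G(\mu)\|_1\le\sigma\delta^4N+\theta(\|B\|+\|B'\|)\le2\sigma\delta^4N.\tag{5}$$
With (R4), this gives $\|h'^{B'}\|_1\le\delta^{10}n/k$. So $B'$ is a certificate for $u'$.

**Induction.** Suppose a run starts with $\|B\|\le6001d$. By (4), its first iteration produces a certificate of size less than $(K-1)d$. In every later iteration, $B_0$ consists of short clauses. Then $\|B_0\|\le d$, and (4) gives $\|B'\|\le6001d$. Since a run has at least two iterations and $d$ increases with $t$, the next run also starts with $\|B\|\le6001d$.

Finally, consider the last iteration in state $t$. In the batched case, let $\hat\mu$ equal $\mu$ on $\partial B$ and zero elsewhere. In the sequential case, let $\hat\mu=0$. In both cases $\hat\mu\in\mathcal S$ and $\|\mu-\hat\mu\|_1\le\delta^9N$. By (R4) and (5),
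$$\|h'^{B'}-G(\hat\mu)\|_1\le3\sigma\delta^4N.$$
The returned fields equal $h'^{B'}$ outside $\partial B'$. The number of exceptions is therefore at most $6\delta^2N+6001d\le\delta N$. ∎

### A moment bound

Each fixed variable of a uniform clause fails to satisfy it with probability $1/2$. By Maclaurin's inequality, any numbers $z_j\ge0$ therefore satisfy
$$m\,\mathbb E\Big[\mathbb 1\{C\text{ alive}\}\prod_{j\in\partial C\cap V}z_j\Big]\le\frac{\rho n}{k}\Big(1-\frac xk+\frac2n\sum_{j\in V}z_j\Big)^k.\tag{6}$$
Two cases recur. The right side is
$$O(\sigma^2N)\quad\text{if}\quad\textstyle\sum_jz_j\le N/4+O(n/k),\tag{7}$$
$$O(\sigma^{5/2}e^{-0.021x}N)\quad\text{if}\quad\textstyle\sum_jz_j\le2^{-5/2}N+O(n/k).\tag{8}$$
For (8), expand $\log(1-(1-2^{-3/2})p)-\frac54\log(1-p/2)$ in powers of $p=x/k$. All coefficients are negative, and the first is below $-0.021$.

Powers of $\ell$ are absorbed through $\ell^q\le q!\,x^qe^{\ell/x}$. This multiplies each $z_j$ by $e^{1/x}$, which preserves the hypothesis of (7).

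### Proof of Lemma 2

Given the formula, the transcript has density proportional to
$$\prod_{(s,i)\text{ read}}\exp\Big(-\frac{|Y_{s,i}-G^{(s)}_i(\hat\mu_s)|}{\sigma_s\delta_s^3}\Big),$$
where the superscript indicates the state. Once the transcript is fixed, so are the states, and each $G_i^{(s)}$ is a sum over clauses. By Bayes' rule, the remaining clause has density proportional to $e^{\varphi(C)}$, where
$$|\varphi(C)|\le\eta(C):=\sum_{(s,i)\text{ read},\ i\in\partial C}\frac{w^{(s)}_{C,i}(\hat\mu_s)}{\sigma_s\delta_s^3}.$$
By (2), a nonzero term is at most $e^{-\ell_s/200}$, where $\ell_s\ge x_s/3$ is the length of $C$ in state $s$.

In the sequential case, each read variable of $C$ lowers its length by one, so $\eta\le\sum_{\ell\ge x/3}e^{-\ell/200}\le\delta$. In the batched case, $\eta\le\sum_{s<t}e^{-x_s/700}\le\delta$. This proves the first claim.

In the sequential case, all read variables have been fixed and $\hat\mu_s=0$. Hence $\varphi$ depends only on the skeleton, and we take $\zeta=0$.

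In the batched case, let $\zeta$ be the maximum of $\eta$ over the free signs if the clause is alive, and zero otherwise. Let $W_s\subseteq V_s$ be the zero set of $\hat\mu_s$. Then $\zeta\le\sum_{s<t}\zeta_s$, where
$$\zeta_s=\mathbb 1\{C\text{ alive in state }t\}\;\frac{2\ell_s\,2^{-|\partial C\cap W_s|}}{\sigma_s\delta_s^3}.$$
Apply (6) in state $s$. Take $z_j=e^{1/x_s}/4$ on $W_s\cap V_t$ and $z_j=e^{1/x_s}/8$ on $W_s\setminus V_t$. The extra factor $1/2$ accounts for the clause staying alive. Take $z_j=e^{1/x_s}$ on the at most $n/k$ other variables of $V_s$. The base of the power in (6) is at most
$$1-\frac{x_s}{2k}-\frac{x_s-x}{4k}+O(1/k).$$
Since $x_s-x\ge fx_s$, it follows that
$$m\,\mathbb E\zeta_s^2=O\big(x_s^2\,\delta_s^{-6}e^{-fx_s/4}N\big).$$
The triangle inequality in $L^2$ and the choice $c=10^{-6}f$ give $m\,\mathbb E\zeta^2\le\delta^{10}N$. ∎

### Proof of Lemma 3

Let $Q$ be the law of the formula given the transcript. For a function $X$ of a clause, write $\Sigma X=\sum_aX(C_a)$. The bounds of Lemma 2 survive averaging over some of the other clauses, so we may expose the clauses one by one. For $X\ge0$ this gives
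$$\mathbb E_Q\,e^{\Sigma X}\le\exp\big(2m\,\mathbb E(e^X-1)\big).\tag{9}$$
If $0\le X\le M$, exponential moments with parameters $\pm1/M$ show that each of the inequalities
$$\tfrac12m\,\mathbb EX-Mr\ \le\ \Sigma X\ \le\ 4m\,\mathbb EX+Mr\tag{10}$$
fails with probability at most $e^{-r}$.

Call $X$ *centered* if it vanishes on clauses that are not alive and averages to zero over the free signs. Given the other clauses, such an $X$ has mean at most $6\,\mathbb E[|X|\zeta]$ and second moment at most $2\,\mathbb EX^2$. Suppose $|X|\le M$ and $r\ge N$. Then, except with probability $e^{-r}$,
$$\Sigma X\le9\sqrt{r\,m\,\mathbb EX^2}+Mr.\tag{11}$$
To see this, use $e^y\le1+y+y^2$ for $|y|\le1$, with exponential parameter $\min\{1/M,\sqrt{r/(m\mathbb EX^2)}\}$. Bound the mean by Cauchy–Schwarz and Lemma 2.

**Part (a), condition (R3).** Let $X=\ell^2v(v+e^{-x})$. By (2) and $e^{-x}\le\sigma^2$, we have $X\le2\sigma^2$. By (6),
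$$m\,\mathbb E[\ell^2v]\le e^{x/100}N,\qquad m\,\mathbb E[\ell^2v^2]\le\sigma^2e^{x/100}N.$$
Now (10) with $r=N$ gives $\Sigma X\le10\sigma^2e^{x/100}N\le\sigma\delta^4N$.

**Part (a), condition (R4).** Fix $\mu,\mu'$ as in (R4) and $\omega\in\{\pm1\}^V$. Let
$$X(C)=\sum_{i\in\partial C\cap V}\omega_iJ_{Ci}\big(w_{C,i}(\mu)-w_{C,i}(\mu')\big).$$
This is centered because $w_{C,i}$ does not depend on $J_{Ci}$. Also $|X|\le\theta$.

Put $\Delta_j=|\mu_j-\mu'_j|$ and $\bar\mu_j=\max(|\mu_j|,|\mu'_j|)$. Telescoping the products gives
$$X^2\le8\ell^3\,\mathbb 1\{C\text{ alive}\}\Big(\sum_j\Delta_j\Big)\prod_j\frac{(1+\bar\mu_j)^2}{4},$$
where $j$ ranges over $\partial C\cap V$. With $\varepsilon=x\delta^9$, use $\sum_j\Delta_j\le\varepsilon\prod_j(1+\Delta_j/\varepsilon)$. The numbers
$$z_j=e^{1/x}(1+\Delta_j/\varepsilon)(1+\bar\mu_j)^2/4$$
satisfy the hypothesis of (7). Hence $m\,\mathbb EX^2=O(x^4\delta^9\sigma^2N)$.

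By (11) with $r=5xN$, we get $\Sigma X\le\sigma\delta^4N$. There are at most $2^Ne^{4xN}$ choices of $(\omega,\mu,\mu')$. So the second half of (R4) fails with probability at most $e^{-N}$.

For the first half, omit $w_{C,i}(\mu')$ from $X$. Then $m\,\mathbb EX^2=O(x^2\sigma^2N)$. The same argument gives $\|G(\mu)\|_1=O(x^{3/2}\sigma N)\le\delta^{11}N$.

**Part (a), condition (R5).** Fix $\mu\in\mathcal S$ with support $D$, and let $W=V\setminus D$.

*Most variables lie in many clauses of equal weight.* Put $p=x/k$ and $p'=p/(2-p)$, and let $Z\sim\mathrm{Bin}(k-1,p')$. We have $x/2\le kp'\le x$ and $\lambda\le kp'/(2\log2)$. By Chebyshev's inequality there is an integer $\ell_0$ with
$$\lambda+x/10\le\ell_0\le2x,\qquad \mathbb P(Z=\ell_0-1)\ge\frac1{6\sqrt x}.$$
Call a clause *plain* if it is alive, has length $\ell_0$ and avoids $D$. Such a clause has $w_{C,i}(\mu)=2^{1-\ell_0}$.

Under the uniform law, the expected number of plain clauses containing a given $i\in W$ is
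$$\frac\rho2\,4^{\ell_0}\Big(1-\frac p2\Big)^{k-1}\Big(\frac{|W|}N\Big)^{\ell_0-1}\mathbb P(Z=\ell_0-1)+o(1)\ \ge\ 4\Lambda,$$
where $\Lambda=4^{\ell_0}\sigma^2/x\ge e^{x/8}$.

Call $i\in W$ *poor* if it lies in fewer than $\Lambda$ plain clauses. For $S\subseteq W$ of size $\lceil\delta N\rceil$, apply the lower bound in (10) to $X=|\partial C\cap S|\,\mathbb 1\{C\text{ plain}\}$, with $M=2x$ and $r=2N$. It gives $\Sigma X>\Lambda|S|$. By a union bound over $S$, fewer than $\delta N$ variables are poor, except with probability $e^{-N}$.

*Replacing the signs by independent ones.* Expose all skeletons, and then the free signs of the alive clauses, one clause at a time. Each conditional law has density at least $1-2\zeta(C_a)$. We can therefore generate the signs as follows. Draw independent uniform signs $J^*$ and independent Bernoulli variables $\chi_a$ of means $2\zeta(C_a)$. Use $J^*$ for clause $a$ if $\chi_a=0$, and use the appropriate residual law otherwise.

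Let $G^*$ be the vector $G(\mu)$ computed with the signs $J^*$. Then
$$\|G(\mu)-G^*\|_1\le\sum_a\chi_aU(C_a),\qquad U=2\ell\min\{v,\,2^{1-|\partial C\cap W|}\}\le2\theta.$$
By (7), $m\,\mathbb EU^2=O(x^2\sigma^2N)$. Put $M=2\theta$. By (9), the expectation of $\exp(\sum_a\chi_aU(C_a)/M)$ is at most $\exp(8m\,\mathbb E[\zeta U]/M)$. Thus, except with probability $e^{-N}$,
$$\|G(\mu)-G^*\|_1\le O(x\delta^5\sigma N)+2\theta N\le\sigma\delta^4N.$$
In that case at most $\delta^2N$ variables have $|G_i(\mu)-G_i^*|>\sigma\delta^2$.

*Anticoncentration.* Condition on the skeletons and on the signs $J^*$ at variables of $D$. The $G_i^*$, $i\in W$, are now independent sums of independent signs with fixed weights.

If $i$ is not poor, at least $\Lambda$ of its weights equal $2^{1-\ell_0}$. Every atom of a sum of at least $\Lambda$ independent signs has mass at most $\Lambda^{-1/2}$. So $G_i^*$ falls in a given interval of length $5\sigma\delta^2$ with probability at most
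$$(1+5\sigma\delta^22^{\ell_0})\Lambda^{-1/2}\le\delta^{3/2}.$$
The probability that at least $\delta N$ such variables fall in this interval is at most $(e\delta^{1/2})^{\delta N}\le e^{-cx\delta N/3}$.

Take a union bound over the intervals $[j\sigma\delta^2,(j+5)\sigma\delta^2]$, $j\in\mathbb Z$, that meet $[-m,m]$. Their number is linear in $n$. Any interval of length $2\sigma\delta^2$, enlarged by $\sigma\delta^2$ on both sides, lies in an interval of this form. It therefore contains $G_i(\mu)$ for at most
$$Kd+\delta N+\delta^2N+\delta N\le4\delta N$$
variables.

Finally, take a union bound over $\mu$, using $\log|\mathcal S|=O(xd)\le\delta N$. Adding all failure probabilities proves (a).

**Part (b).** Work with the transcript at step $s$, and write $x,d,N$ for the parameters of step $t$. Put $\beta=\log(N_s/d)\ge cx$. For $D\subseteq V_s$ with $|D|\le Kd$, let
$$X=\Big(1-\frac1{2K}\Big)\beta\,|\partial C\cap D|\;\mathbb 1\{C\text{ alive in state }s,\ |\partial C\cap D|\ge x/3000\}.$$
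Apply (6) with $z_j=e^\beta$ on $D$ and $z_j=1$ elsewhere. This gives
$$m\,\mathbb E(e^X-1)\le O(N)\exp\Big(-\frac{\beta x}{6000K}+(1+2K)x_s\Big)\le d,$$
because $\beta x\ge cx^2$ and $x_s\le12x$.

By (9) and Markov's inequality, $D$ violates (R2) with probability at most $\exp(2d-\beta|D|-\beta d/3)$. Since
$$\sum_De^{-\beta|D|}\le(1+e^{-\beta})^{N_s}\le e^d,$$
the total failure probability is at most $e^{3d-\beta d/3}\le e^{-d}$.

**Part (c).** By (8) and Markov's inequality, the expected number of alive clauses of length less than $\lambda+x/100$ under the uniform law is $O(e^{-0.003x}N)$. In the batched case, apply (10) to the indicator of being short, with $r=d/(2x)$.

In the sequential case, group the states $0,\dots,t$ according to the value of $\lceil x_s\rceil$. Let $s_1$ and $s_2$ be the first and last states of a group. A clause that meets the marking condition within this group is alive in state $s_1$. It also has fewer than $\lambda_{s_1}+x_{s_1}/100$ variables in $V_{s_2}$.

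Apply (8) in state $s_1$, with $z_j=2^{-5/2}$ on $V_{s_2}$ and $z_j=1$ on the at most $n/k$ other free variables. The expected number of such clauses is $O(e^{-0.003x_{s_1}}N_{s_1})$. The sum over groups is at most $n/(8k)$. Now apply (10) with $r=n/(2k)$.

**Part (d).** Fix a completion of state $T$. By Lemma 2, the number of clauses it violates stochastically dominates $\mathrm{Bin}(m,(1-\gamma/2)2^{-k})$. It is less than $(1-\gamma)m2^{-k}$ with probability at most
$$\exp(-\gamma^2m2^{-k}/8)\le e^{1-5N_T/4}.$$
There are $2^{N_T}$ completions, which proves (d). ∎

### Proof of Lemma 4

W.h.p. every variable lies in at most $\log n$ clauses. Condition on such a formula, and fix $t$. Let $q_{a,s}$ be the probability, given the history up to state $s$, that clause $a$ has length less than $\lambda+x/200$ in state $t$. Given this history, $V_t$ is a uniformly random $N_t$-subset of $V_s$.

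No clause is marked at step 0, and lengths drop by at most one per step. If $a$ is first marked at step $s=s(a)\le t$, its length at that step is therefore between $\lambda_s+x_s/100-1$ and $0.51x_s$.

Its length in state $t$ is then hypergeometric. Since $\lambda_s/x_s\ge\lambda/x$, the mean lies between $\lambda+x/100-1$ and $0.51x$. The Chernoff bound gives
$$q_{a,s(a)}\le\exp\Big(-\frac{(x/200-1)^2}{1.02x}\Big)\le e^{-x/50000}.$$

Every clause that is short in state $t$ is marked by step $t$ and has $q_{a,t}=1$. So the number of short clauses is at most
$$\sum_{a:\,s(a)\le t}q_{a,s(a)}+\sum_{s<t}\ \sum_{a:\,s(a)\le s}(q_{a,s+1}-q_{a,s}).$$
The second term is a sum of martingale differences. Given the past, $q_{a,s+1}$ depends only on whether the drawn variable belongs to $a$. Each difference is thus at most $2\log n$ in absolute value. By Azuma's inequality, the second term exceeds $n^{2/3}$ with probability at most $\exp(-n^{1/3}/(8\log^2n))$. A union bound over $t$ completes the proof. ∎
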